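\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{2mm}{2mm}\par\smallskip}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\up}{{\uparrow}}

\begin{document}

\title{Sums of quasi-concave functions\\ on semilattices and greedoids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Quasi-concave functions arise on antimatroids as minima of monotone linkage
functions over feasible continuations. Such a function can grow from a given
set in only one direction. We ask whether a bound on the number of directions
also bounds the number of quasi-concave summands needed to represent an
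arbitrary function. On a meet semilattice with $N$ elements, each having at
most $d\geq 2$ upper covers, we prove that $1+(d-1)\log_d N$ summands suffice.
For every fixed $d\geq 3$ and large $N$ this is the worst case up to an absolute
constant factor, and the factor tends to $1$ as $d$ grows. The dependence on $N$
disappears if $d\leq 2$, or if all principal ideals are upper semimodular, as in
interval greedoids: the number of summands is then the maximum number of upper
covers. In contrast, a greedoid with $N$ feasible sets, each having at most two
feasible continuations, may need more than $N/5$ summands.

\medskip\noindent
\textbf{keywords:} \textit{quasi-concave function, monotone linkage function,
meet semilattice, semimodularity, greedoid.}
\end{abstract}

\section{Introduction}

Throughout, $E$ is a finite set and $\FF\subseteq 2^E$ is a non-empty family,
whose members are called \textit{feasible}. We abbreviate $X\cup\{x\}$ to
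$X\cup x$. The \textit{feasible continuations} of $X\in\FF$ are the elements of
$\Gamma(X)=\{x\notin X: X\cup x\in\FF\}$. The following classes of set systems
are surveyed in \cite{BZ}.

\begin{definition}
The system $(E,\FF)$ is a greedoid if $\emptyset\in\FF$ and
$Y\cap\Gamma(X)\neq\emptyset$ whenever $X,Y\in\FF$ and $|X|<|Y|$. A greedoid is
an interval greedoid if the union of two feasible subsets of a feasible set is
always feasible. It is an antimatroid if the union of any two feasible sets is
feasible.
\end{definition}

We write $\FF_k$ for the family of feasible sets with at most $k$ elements. The
truncations $(E,\FF_k)$ of an antimatroid are interval greedoids.

\begin{definition}
\cite{LK} A function $F:\FF\to\mathbf{R}$ is quasi-concave if
$F(Z)\geq\min\{F(X),F(Y)\}$ whenever $X,Y\in\FF$ and $Z$ is maximal among the
feasible subsets of $X\cap Y$.
\end{definition}

When inclusion makes $\FF$ a meet semilattice, the condition reads
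\[
F(X\wedge Y)\geq\min\{F(X),F(Y)\},
\]
and this inequality defines quasi-concavity on any meet semilattice $L$. Below,
\textit{semilattice} means finite non-empty meet semilattice. Its least element
is $0$, the upper covers of $0$ are its \textit{atoms}, and
$\up X=\{Y:Y\geq X\}$. The \textit{degree} $d(L)$ is the largest number of upper
covers of an element. In a greedoid, the upper covers of $X$ are the sets
$X\cup x$ with $x\in\Gamma(X)$.

A \textit{monotone linkage function} is a real function $\pi(x,X)$ on
$E\times 2^E$ that does not increase when $X$ is enlarged. These functions go
back to Mullat \cite{Mul}, and their correspondence with quasi-concave functions
on $2^E$ to Malishevski \cite{Mal}. Levit and Kempner carried the correspondence
over to truncated antimatroids.

\begin{theorem}\label{duality}
\cite{LK} Let $(E,\FF)$ be an antimatroid having a feasible set of size
$k\geq 1$. The quasi-concave functions on $\FF_{k-1}$ are exactly the functions
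$F(X)=\min_{x\in\Gamma(X)}\pi(x,X)$, where $\pi$ is a monotone linkage function.
\end{theorem}

The theory was later developed for semilattices \cite{KM} and for other
accessible set systems \cite{KL}. A sum of quasi-concave functions need not be
quasi-concave. Indeed, we shall see that every function is such a sum, so it
makes sense to count the summands.

\begin{definition}
For a set system or a semilattice $L$ with at least two members, $q(L)$ is the
least $r$ such that every real function on $L$ is a sum of $r$ quasi-concave
functions. If $L$ has one member, we put $q(L)=0$.
\end{definition}

Suppose that the minimum in Theorem \ref{duality} is attained at
$x\in\Gamma(X)$. Every feasible superset $Y$ of $X$ that avoids $x$ still has
$x$ as a continuation, so $F(Y)\leq\pi(x,Y)\leq F(X)$. Thus $F$ can grow from $X$
only in the direction $x$. The same happens on every semilattice, and it gives
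$q(L)\geq d(L)$. Our question is whether this local obstruction is the only one,
and, if it is not, how far $q(L)$ can be from $d(L)$.

Known notions of dimension give a weak upper bound. For a chain $C\subseteq L$,
the number of elements of $C$ below $X$ is a quasi-concave function of $X$. With
Lemma \ref{increasing} below, this shows that $q(L)$ is at most the number of
chains needed to cover the join-irreducible elements. For an antimatroid this
number is the convex dimension of the complementary convex geometry \cite{EJ},
which is not bounded in terms of the degree \cite[Theorem 1.5]{KT}. For a
complete binary tree it is about $|L|/2$. The closest published decomposition
problems that we know use other kinds of summands. Sonthalia, Seigal and
Mont\'ufar \cite{SSM} count summands that are supermodular for various
orientations of the Boolean cube, and Baryshnikov and Ghrist \cite{BG} count
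unimodal summands on a topological space.

We show that already in degree three the number of summands is unbounded. Among
semilattices of fixed degree $d\geq 3$ with $N$ elements, its largest value has
order $d\log_d N$ for large $N$, with a leading constant that tends to $1$ as $d$
grows (Theorem \ref{main}). We then prove that $q(L)=d(L)$ under local
semimodularity and in degree two (Theorems \ref{semimodular} and \ref{two}). For
greedoids without the interval property, even the logarithmic bound fails
(Theorem \ref{greedoid}).

\section{Main results}

Let $Q(d,N)$ be the largest value of $q(L)$ over the semilattices with at most
$N$ elements and degree at most $d$.

\begin{theorem}\label{main}
$(i)$ For all $d\geq 2$ and $N\geq 1$,
\[
Q(d,N)\leq 1+(d-1)\log_d N.
\]

$(ii)$ For each fixed $d\geq 3$, as $N\to\infty$,
\[
Q(d,N)\geq\left(\tfrac12-o(1)\right)(d-2)\log_{d-1}N.
\]

$(iii)$ For each $\varepsilon>0$ there is $d_0$ such that, if $d\geq d_0$ and $N$
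is sufficiently large in terms of $d$ and $\varepsilon$, then
\[
Q(d,N)\geq(1-\varepsilon)(d-1)\log_d N.
\]
\end{theorem}

We begin with three general lemmas. Call a list $F_1,\dots,F_r$ of quasi-concave
functions \textit{ascending} if its sum is strictly increasing. On a
one-element semilattice every list, including the empty one, is ascending.

\begin{lemma}\label{increasing}
On a set system or a semilattice $L$, and for $r\geq 1$, we have $q(L)\leq r$ if
and only if there is an ascending list of length $r$.
\end{lemma}

\begin{proof}
For necessity, decompose any strictly increasing function, adding zero summands
if needed.

For sufficiency, note that $F+G$ is quasi-concave if $F$ is quasi-concave and
$G$ is non-increasing. Indeed, for $X,Y,Z$ as in the definition we have, say,
$F(Z)\geq F(X)$, and also $G(Z)\geq G(X)$. Now let $H$ be the sum of an
ascending list and let $f$ be any function. For large $M>0$ the function $f-MH$
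is non-increasing, and
\[
f=\bigl(MF_1+(f-MH)\bigr)+MF_2+\dots+MF_r
\]
is the required decomposition.
\end{proof}

The next lemma is the semilattice form of the observation made in the
Introduction. Its proof adapts the argument with meets used in \cite{LK}.

\begin{lemma}\label{pointer}
Let $F$ be quasi-concave on a semilattice $L$. Each non-maximal $X\in L$ has an
upper cover $P$ such that
\[
Y\geq X\ \text{and}\ F(Y)>F(X)\quad\text{imply}\quad Y\geq P.
\]
Consequently, $q(L)\geq d(L)$.
\end{lemma}

\begin{proof}
If there are no such $Y$, any cover will do. Otherwise their meet $Z$ satisfies
$Z\geq X$ and $F(Z)>F(X)$. Hence $Z>X$, and we take a cover $P\leq Z$. In
particular, $F$ exceeds $F(X)$ on at most one cover of $X$. So an ascending list
has at least as many members as $X$ has upper covers.
\end{proof}

We fix one such $P$ and call it the \textit{pointer} of $F$ at $X$.

For an atom $a$ of $L$, the sets $A=\up a$ and $D=L-A$ are closed under meets.
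Covers inside either of them are covers in $L$, so both are semilattices of
degree at most $d(L)$. Ascending lists on these two parts can be combined as
follows.

\begin{lemma}\label{glue}
Let $G_1,\dots,G_r$ be ascending on $D$ and $G'_1,\dots,G'_r$ be ascending on $A$,
where $r\geq 1$. Assume that
\begin{equation}\label{reserve}
G_1(Z)\geq G_1(X)\quad\text{if $Z\leq X$ in $D$ and $\up Z\cap A\neq\emptyset$.}
\end{equation}
Then there are constants $c_i$ such that the functions $F_i$, equal to $G_i$ on
$D$ and to $G'_i+c_i$ on $A$, form an ascending list on $L$, and
$\max_A F_i<\min_D F_i$ for $i\geq 2$. In particular, for every atom $a$,
\begin{equation}\label{recursion}
q(L)\leq\max\{q(A),\,q(D)+1\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $c_2,\dots,c_r$ so that $\max_A F_i<\min_D F_i$. Then choose $c_1$ so large
that all values of $\sum F_i$ on $A$ exceed all its values on $D$. No element of
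$A$ lies below an element of $D$, so the sum is strictly increasing.

Quasi-concavity has to be checked only for $X\in D$ and $Y\in A$. Here
$Z=X\wedge Y$ lies in $D$. For $i\geq 2$ we have $F_i(Z)>F_i(Y)$. Since
$Y\in\up Z\cap A$, condition (\ref{reserve}) gives $F_1(Z)\geq F_1(X)$.

To obtain (\ref{recursion}), take $G_1=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}$(i)$]
We remove the largest parts first, much as in register allocation for
expression trees \cite{SU}. Use induction on $N=|L|$, the case $N=1$ being
trivial. Let $L$ have $e\leq d$ atoms, and put $D_0=L$. For $i=1,\dots,e$, choose
an atom $a_i$ of $D_{i-1}$ for which $A_i=\up a_i\cap D_{i-1}$ is largest, and put
$D_i=D_{i-1}-A_i$. Then $D_e=\{0\}$ and $|A_1|\geq\dots\geq|A_e|$, whence
$|A_i|\leq N/i$. Repeated use of (\ref{recursion}) gives
\[
q(L)\leq\max\Bigl\{e,\ \max_{1\leq i\leq e}\bigl(q(A_i)+i-1\bigr)\Bigr\}.
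\]
By concavity of the logarithm, $i-1\leq(d-1)\log_d i$ for $1\leq i\leq d$. Hence
$e\leq 1+(d-1)\log_d N$, and the induction hypothesis gives
\[
q(A_i)+i-1\leq 1+(d-1)\bigl(\log_d(N/i)+\log_d i\bigr)=1+(d-1)\log_d N,
\]
as required.
\end{proof}

For the lower bounds we start from a tree and give common upper bounds to
certain sets of its leaves. The difficulty is to complete this order to a
semilattice of small degree.

Fix integers $t\geq m\geq 2$ and $k\geq 1$. Let $T$ be the set of words of length
at most $k$ in the letters $1,\dots,t$. Words of length $k$ are \textit{leaves},
and $V(w)$ is the set of leaves having $w$ as a prefix. A \textit{bundle} with
\textit{root} $w$, where $|w|<k$, is a set of at least two and at most $m$ leaves
of $V(w)$, no two of which have the same letter immediately after $w$. Thus the
root is the longest common prefix of any two leaves of the bundle.

Let $\HH$ be a family of bundles, linearly ordered so that bundles with shorter
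roots come first. Consider two kinds of subsets of the disjoint union
$T\cup\HH$:
\begin{align*}
S(w)&=\{u\in T: w\text{ is a prefix of }u\}\cup
      \{h\in\HH: h\cap V(w)\neq\emptyset\},\\
C(g,W)&=\{h\in\HH: h\leq g,\ \ h\cap V(w)\neq\emptyset\text{ for all }w\in W\}.
\end{align*}
In the first kind $w\in T$ is arbitrary. In the second kind $g\in\HH$, and we
require that $W\subseteq T$ contain a word longer than the root of $g$. This
requirement remains true if $g$ is replaced by an earlier bundle. Let $L(\HH)$
be the family of all non-empty sets of these two kinds, ordered by
\textit{reverse} inclusion. Finally, put
\[
\partial(w)=\{h\in\HH: h\cap V(w)\neq\emptyset,\ \text{and the root of $h$ is
shorter than }w\}.
\]
If $\partial(w)$ is non-empty and $g$ is its last bundle, then
$\partial(w)=C(g,\{w\})\in L(\HH)$.

\begin{lemma}\label{construction}
$L(\HH)$ is a semilattice of degree at most $t+1$, and
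\[
|L(\HH)|\leq 2t^k+(k+1)^m|\HH|.
\]
Each upper cover of $S(w)$ is either $\partial(w)$ or $S(wc)$ for a letter $c$.
\end{lemma}

\begin{proof}
We first check that non-empty intersections of members are members. We have
\begin{align*}
S(w)\cap C(g,W)&=C(g,W\cup\{w\}),\\
C(g,W)\cap C(g',W')&=C(\min\{g,g'\},W\cup W').
\end{align*}
If $w$ is a prefix of $w'$, then $S(w')\subseteq S(w)$. If neither word is a
prefix of the other, then $S(w)\cap S(w')$ consists of bundles rooted at their
longest common prefix. When non-empty, it equals $C(g,\{w,w'\})$ for its last
bundle $g$. The set $T\cup\HH$ is a member, given by the empty word. So any two
members have a meet, namely the intersection of all members containing both.

Next we put a member $C=C(g,W)$ into a normal form. We may take $g$ to be the
last bundle of $C$. For each leaf $v\in g$, let $w_v$ be the longest prefix of
$v$ with $C\subseteq S(w_v)$. Since $g\in C$, each word of $W$ is a prefix of some
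$v\in g$, and hence of $w_v$. It follows that
\[
C=C(g,\{w_v:v\in g\}).
\]
There are at most $(k+1)^m$ such forms for each $g$, and $|T|\leq 2t^k$. This
proves the bound on the size.

The set $C-\{g\}$ is empty or a member. Let $C'\subsetneq C$ be a member that
contains $g$. It is of the second kind, with last bundle $g$. Each word $w'_v$
of its normal form extends $w_v$, and at least one does so properly. For that
$v$, let $w_v^+$ be the prefix of $v$ of length $|w_v|+1$. Then
$C'\subseteq C\cap S(w_v^+)$, and the latter set is a member properly contained
in $C$. Thus $C$ has at most $1+|g|\leq t+1$ upper covers.

It remains to consider the members properly contained in $S(w)$. One of the
first kind lies in some $S(wc)$. Let $C(g,W)\subseteq S(w)$ be in normal form.
If the root of $g$ is shorter than $w$, so are the roots of all earlier bundles,
and $C(g,W)\subseteq\partial(w)$. Otherwise $w$ is a prefix of the root of $g$.
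Some $u\in W$ is longer than this root and is a prefix of a leaf of $g$.
Therefore $u$ properly extends $w$, and $C(g,W)\subseteq S(u)\subseteq S(wc)$ for
some $c$.
\end{proof}

Let $F_1,\dots,F_r$ be an ascending list on $L(\HH)$. For $h\in\HH$, let $Y_h$ be
the intersection of all members containing $h$. If $h$ has root $w$, then $Y_h$
lies in some $S(wc)$, so $Y_h>S(w)$ in the semilattice. Hence
\begin{equation}\label{serves}
F_j(Y_h)>F_j(S(w))
\end{equation}
for some $j$. Whenever (\ref{serves}) holds, the pointer of $F_j$ at $S(w)$
contains $h$. As $h\notin\partial(w)$, this pointer is $S(wc)$ for a letter $c$
with $h\cap V(wc)\neq\emptyset$. For every leaf $v\in h-V(wc)$ we then say that
$F_j$ \textit{passes $v$ at $(w,c)$}. Thus every bundle causes all its leaves,
except possibly one, to be passed at its root.

\begin{lemma}\label{passing}
Each $F_j$ passes a given leaf at no more than one pair $(w,c)$. Hence each leaf
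is passed at no more than $r$ pairs.
\end{lemma}

\begin{proof}
Suppose that $F_j$ passes $v$ at distinct pairs $(w,c)$ and $(w',c')$, by means of
bundles $h$ and $h'$. The pointer determines the letter from the word, so
$w\neq w'$. Both words are prefixes of $v$, and we may assume that $w$ is the
shorter one. Since $v\in h\cap h'$, both $Y_h$ and $Y_{h'}$ are subsets of
$S(w')\subseteq S(w)$.

If $F_j(Y_{h'})\geq F_j(Y_h)$, then $F_j(Y_{h'})>F_j(S(w))$, and Lemma
\ref{pointer} gives $h'\in S(wc)$. But all leaves of $h'$ begin with $w'$. They
therefore have the same letter after $w$ as $v$ has, and this letter is not $c$.

If $F_j(Y_h)\geq F_j(Y_{h'})$, then $F_j(Y_h)>F_j(S(w'))$, and so $h\in S(w'c')$.
But the only leaf of $h$ in $V(w')$ is $v$, and $v\notin V(w'c')$. Both cases are
impossible.
\end{proof}

Part $(ii)$ now follows by counting the edges of a Hamming graph. A similar
count is used for the no-clash teaching dimension in \cite{KSZ}.

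\smallskip
\begin{proof}[Proof of Theorem \ref{main}$(ii)$]
Take $t=d-1$ and $m=2$. Let $\HH$ consist of all pairs of leaves that differ in
exactly one position, so that $|\HH|=k(t-1)t^k/2$. Each bundle yields a triple
$(v,w,c)$ such that $v$ is passed at $(w,c)$. The triple determines the bundle:
the other leaf is obtained from $v$ by changing the letter after $w$ to $c$. By
Lemma \ref{passing} there are at most $rt^k$ triples. Together with Lemma
\ref{construction}, this gives
\[
q(L(\HH))\geq\frac{k(t-1)}{2},\qquad |L(\HH)|\leq(k+1)^3t^{k+1}.
\]
The largest $k$ with $(k+1)^3t^{k+1}\leq N$ is $(1-o(1))\log_t N$.
\end{proof}

The factor $\frac12$ appears because a pair forces only one of its two leaves to
be passed. To remove it, we use larger bundles and look for an exceptional leaf
instead of an average one. We need the following theorem of Chv\'atal and
Szemer\'edi \cite{CS}: \textit{a digraph on $n$ vertices, without loops or parallel
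arcs, in which every out-degree is at least $\delta\geq 1$, has a directed cycle
of length at most $2n/(\delta+1)$.} Two opposite arcs count as a cycle of length
two.

\smallskip
\begin{proof}[Proof of Theorem \ref{main}$(iii)$]
Fix $t\geq m>10$, and put $\eta=(2m)^{-k}$. We choose $\HH$ with the following
property.
\begin{quote}
$(*)$ Let $|w|<k$ and $2\leq\ell\leq m$, let $c_1,\dots,c_\ell$ be distinct letters,
and let $B_s\subseteq V(wc_s)$ satisfy $|B_s|\geq\eta|V(wc_s)|$ for each $s$. Then
some bundle of $\HH$ consists of one leaf from each $B_s$.
\end{quote}
The standard random construction gives a small family of this kind. Fix $w$ and
the set of letters, and write $n_w=t^{k-|w|-1}$. Draw $mn_w\eta^{-m}$ bundles
independently, each by taking a uniformly random leaf from every $V(wc_s)$. For
given $B_1,\dots,B_\ell$, the probability that no drawn bundle is suitable is at
most
\[
(1-\eta^m)^{mn_w\eta^{-m}}\leq\exp(-mn_w).
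\]
There are at most $2^{mn_w}$ choices of $B_1,\dots,B_\ell$, so some outcome works
for all of them. Take such an outcome for each $w$ and each of the at most $t^m$
sets of letters, and let $\HH$ be their union. Since
$\sum_{|w|<k}n_w=kt^{k-1}$, we get $|\HH|\leq mk\,t^{k+m-1}(2m)^{mk}$. By Lemma
\ref{construction}, for fixed $t$ and $m$,
\begin{equation}\label{size}
\log|L(\HH)|\leq k\bigl(\log t+m\log(2m)\bigr)+O(\log k).
\end{equation}

Consider an ascending list of length $r$ on $L(\HH)$. We claim that for each word
$w$ of length $k-i$ there is a set $R_w\subseteq V(w)$ with
\[
|R_w|\geq(2m)^{-i}|V(w)|,
\]
every leaf of which is passed at no fewer than $i(1-10/m)t$ pairs $(u,c)$ with
$w$ a prefix of $u$. For $i=0$ take $R_w=\{w\}$.

Let $i\geq 1$, and suppose that the sets $R_{wc}$ have been found. For distinct
letters $b,c$, let $B(c,b)$ be the set of leaves of $R_{wc}$ that are not passed
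at $(w,b)$. Form a digraph on the letters, with an arc $c\to b$ when
$|B(c,b)|\geq|R_{wc}|/m$. For such an arc, $|B(c,b)|\geq\eta|V(wc)|$.

This digraph has no cycle $c_1\to\dots\to c_\ell\to c_1$ with $\ell\leq m$.
Otherwise $(*)$ would give a bundle $h=\{v_1,\dots,v_\ell\}$ with
$v_s\in B(c_s,c_{s+1})$, the indices being read modulo $\ell$. Take $j$ satisfying
(\ref{serves}). The pointer of $F_j$ at $S(w)$ is $S(wc_{s+1})$ for some $s$. Then
$v_s$ is passed at $(w,c_{s+1})$, contrary to its choice.

By the theorem of Chv\'atal and Szemer\'edi, every non-empty induced subdigraph
therefore has a vertex of out-degree less than $2t/m$. Delete such vertices one
after another, $\lceil t/m\rceil$ times. Each deleted letter $c$ has fewer than
$t/m$ predecessors in this process, so its out-degree in the whole digraph is
less than $3t/m$.

For a deleted letter $c$ and a leaf $v\in R_{wc}$, count the letters $b$ such that
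$v$ is not passed at $(w,b)$. Treating separately $b=c$, the out-neighbours of $c$
and the remaining letters, we see that the average of this count over $R_{wc}$
is at most
\[
1+\frac{3t}{m}+\frac{t}{m}\leq\frac{5t}{m}.
\]
So the count is at most $10t/m$ for at least half of the leaves of $R_{wc}$. Let
$R_w$ consist of these leaves, for all deleted $c$. Each of them gains at least
$(1-10/m)t$ pairs $(w,b)$, and
\[
|R_w|\geq\frac{t}{m}\cdot\frac12\,(2m)^{-(i-1)}t^{i-1}=(2m)^{-i}|V(w)|.
\]
This proves the claim.

For the empty word, the claim and Lemma \ref{passing} give $r\geq k(1-10/m)t$.
Taking $k$ as large as (\ref{size}) allows for a given $N$, we obtain
\[
\liminf_{N\to\infty}\frac{Q(t+1,N)}{t\log_{t+1}N}\geq
\Bigl(1-\frac{10}{m}\Bigr)\frac{\log(t+1)}{\log t+m\log(2m)}.
\]
We may assume that $\varepsilon<1$. Fix $m>20/\varepsilon$. The right-hand side
then exceeds $1-\varepsilon$ for all large $t$, and we put $d=t+1$.
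\end{proof}

Adjoining a greatest element does not raise a positive degree and does not
lower $q$. Hence Theorem \ref{main} also holds for lattices.

We turn to the cases in which the local bound is exact. Call a semilattice
\textit{locally semimodular} if all its principal ideals are upper semimodular
lattices. In other words, if $X$ and $Y$ have a common upper bound and $X$ covers
$X\wedge Y$, then $X\vee Y$ covers $Y$. Under this assumption, condition
(\ref{reserve}) restricts a summand only at elements that also lose an upper
cover on passing to $D$.

\begin{theorem}\label{semimodular}
If $L$ is a locally semimodular semilattice, then $q(L)=d(L)$.
\end{theorem}

\begin{proof}
We prove the following stronger statement by induction on $|L|$. Let
$U_1,\dots,U_r$ be upward closed subsets of $L$, possibly empty, such that each
element belongs to at least as many of them as it has upper covers. Then there
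is an ascending list $F_1,\dots,F_r$ such that
\begin{equation}\label{side}
F_i(X)\geq F_i(Y)\quad\text{whenever $X\notin U_i$ and $X\leq Y$.}
\end{equation}
The theorem follows from Lemmas \ref{increasing} and \ref{pointer} on taking
$r=d(L)$ and all $U_i=L$.

The case $|L|=1$ is trivial. Otherwise choose an atom $a$. The element $0$ belongs
to some $U_i$, so after renumbering $U_1=L$. Both $A=\up a$ and $D=L-A$ are locally
semimodular, since their principal ideals are intervals of $L$. On $A$, apply the
induction hypothesis to the sets $U_i\cap A$. On $D$, use the upward closed sets
\[
U'_1=\{X\in D:\up X\cap A=\emptyset\},\qquad U'_i=U_i\cap D\quad(i\geq 2).
\]
Only the elements $X\in D-U'_1$ belong to fewer sets than before, and each of them
belongs to exactly one fewer. Such an $X$ has a common upper bound with $a$, and
$a$ covers $a\wedge X=0$. Hence $X\vee a$ is an upper cover of $X$ outside $D$. So
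the induction hypothesis applies to $D$ as well.

For the resulting list on $D$, property (\ref{side}) with $i=1$ is precisely
(\ref{reserve}). Lemma \ref{glue} therefore gives an ascending list on $L$. For
this list (\ref{side}) is vacuous when $i=1$. When $i\geq 2$, it holds inside $A$
and inside $D$ by induction, and for $X\in D$, $Y\in A$ because
$\max_A F_i<\min_D F_i$.
\end{proof}

\begin{corollary}\label{interval}
For every interval greedoid $(E,\FF)$,
\[
q(\FF)=\max_{X\in\FF}|\Gamma(X)|.
\]
\end{corollary}

\begin{proof}
For feasible $X,Y$, the union of all feasible subsets of $X\cap Y$ is feasible,
so $\FF$ is a semilattice. Its degree is $\max|\Gamma(X)|$. If $X$ and $Y$ have a
common upper bound, then $X\vee Y=X\cup Y$. If, moreover, $X$ covers $X\wedge Y$,
then $X=(X\wedge Y)\cup x$ with $x\notin Y$, and $X\cup Y=Y\cup x$ covers $Y$.
\end{proof}

In degree two no assumption is needed, so the condition $d\geq 3$ in Theorem
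\ref{main}$(ii)$ marks the exact threshold for unbounded growth.

\begin{theorem}\label{two}
If $L$ is a semilattice with $d(L)\leq 2$, then $q(L)=d(L)$.
\end{theorem}

\begin{proof}
A semilattice of degree at most one is a chain, and every function on a chain is
quasi-concave. It remains to show that $d(L)\leq 2$ implies $q(L)\leq 2$.

Call a linear arrangement of $L$ \textit{good} if $X\wedge Y$ stands strictly
between $X$ and $Y$ for all incomparable $X,Y$. We prove by induction on $|L|$ that
for every $b\in L$ there is a good arrangement in which $\up b$ is a final
segment. Let $|L|>1$. Since $\up 0$ is a final segment of any arrangement, we may
assume that $b\neq 0$. Take an atom $a\leq b$ and a good arrangement of $\up a$
that ends with $\up b$. If $a$ is the only atom, place $0$ in front of it.

Otherwise let $a'$ be the other atom. The set $\up a\cap\up a'$ is empty or equals
$\up(a\vee a')$, so it is a final segment of some good arrangement of $\up a'$.
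Delete this segment, and write the three blocks
\[
\up a'-\up a,\qquad\{0\},\qquad\up a
\]
in this order. Each block is closed under meets, so only incomparable pairs
$X\in\up a'-\up a$, $Y\in\up a$ need checking. If $Y\not\geq a'$, then
$X\wedge Y=0$, which stands between them. If $Y\geq a'$, then $X$ preceded $Y$ in
the arrangement of $\up a'$, and hence it preceded $X\wedge Y$. This meet belongs
to the first block, so it now follows $X$ and precedes $Y$. The induction is
complete.

Let $G(X)$ be the position of $X$ in a good arrangement, and let $H:L\to[0,1)$ be
strictly increasing. Positions are integers, so both $G+H$ and $-G$ are
quasi-concave. Their sum is $H$, and Lemma \ref{increasing} applies.
\end{proof}

These two theorems concern the hardest function on a given domain. One might
hope for a local criterion for individual functions too. By Theorem
\ref{duality}, a sum of two quasi-concave functions on a truncated antimatroid is
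the minimum of $\pi_1(x,X)+\pi_2(y,X)$ over pairs of continuations $x,y$. However,
a minimum over pairs may need many summands, even on $2^E$.

\begin{proposition}\label{pairs}
Let $E$ be the union of $n\geq 2$ disjoint pairs $\{a_i,b_i\}$. Put $\pi(x,y)=0$ if
$\{x,y\}$ is one of these pairs, and $\pi(x,y)=1$ otherwise. The function
\[
f(X)=\min_{x,y\in E-X}\pi(x,y),
\]
defined on the proper subsets of $E$, is not a sum of fewer than $n/2$
quasi-concave functions.
\end{proposition}

\begin{proof}
We have $f(X)=1$ if $X$ meets every pair, and $f(X)=0$ otherwise. Let
$f=F_1+\dots+F_r$. Consider transversals $X,X'$ of the pairs that differ in exactly
one pair, and put $Y=X\cup X'$. Suppose that $Y$ is not a pointer of any $F_j$ at
$X$ or at $X'$. Then, for every $j$,
\[
F_j(X\cap X')\geq\min\{F_j(X),F_j(X')\}\geq F_j(Y).
\]
Summing gives $0\geq 1$. Hence each of the $n2^{n-1}$ sets $Y$ is among the at most
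$r2^n$ pointers at transversals, and $r\geq n/2$.
\end{proof}

Finally, we show that the interval property cannot be dropped from Corollary
\ref{interval}. Every set system satisfies $q(\FF)\leq|\FF|$, by Lemma
\ref{increasing}: the function $|X|$ is a non-negative combination of indicators
of single feasible sets, and these are quasi-concave. For greedoids this trivial
bound has the right order of magnitude.

\begin{theorem}\label{greedoid}
For each $n\geq 2$ there is a greedoid $(E,\FF)$ with $|E|=2n$ such that
$|\Gamma(X)|\leq 2$ for all $X\in\FF$ and
\[
q(\FF)\geq 2^{n-1}>|\FF|/5.
\]
\end{theorem}

\begin{proof}
Let $E=\{a_1,b_1,\dots,a_n,b_n\}$. The feasible sets are
\[
\{x_1,\dots,x_i\}\quad(0\leq i\leq n)\qquad\text{and}\qquad
\{a_1,b_1,x_2,\dots,x_n\},
\]
where $x_j\in\{a_j,b_j\}$ for every $j$. There are $5\cdot 2^{n-1}-1$ of them. A
feasible set of size $i<n$ has the continuations $a_{i+1}$ and $b_{i+1}$, and every
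larger feasible set contains one of these. A feasible set of size $n$ has one
continuation, which belongs to every feasible set of size $n+1$. Thus $(E,\FF)$
is a greedoid.

Let $F$ be quasi-concave, and suppose that it exceeds $F(\emptyset)$ on two
distinct feasible sets $Y,Y'$ of size $n+1$. Let $i\geq 2$ be the first index at
which they differ, and let $R=\{x_2,\dots,x_{i-1}\}$ consist of their common
choices before it. The set $Y\cap Y'$ contains neither $a_i$ nor $b_i$, so both
$R\cup a_1$ and $R\cup b_1$ are maximal feasible subsets of it. Hence $F$ exceeds
$F(\emptyset)$ on both. But the only feasible subset of their intersection $R$ is
$\emptyset$, which contradicts quasi-concavity.

A strictly increasing function exceeds its value at $\emptyset$ on all $2^{n-1}$
feasible sets of size $n+1$. Each summand can do so on at most one of them, so at
least $2^{n-1}$ summands are needed.
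\end{proof}

\section{Conclusions}

The number of directions available at one element determines the number of
quasi-concave summands on locally semimodular semilattices, including interval
greedoids, and on all semilattices of degree at most two. In each fixed degree
$d\geq 3$, the worst case over all semilattices grows logarithmically with their
size. Over all greedoids it grows linearly with the number of feasible sets,
even when no set has more than two continuations.

The leading constant for a fixed degree remains open. For instance, our bounds
place $Q(3,N)$ between $(\frac12-o(1))\log_2N$ and $1+1.27\log_2N$. We also do not
know whether $q$ is bounded in terms of $\max|\Gamma(X)|$ on convex geometries,
with intersection as the meet. Proposition \ref{pairs} leaves the further problem
of describing, on an antimatroid, the sums of a prescribed number of
quasi-concave functions.

\end{document}
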